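\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AIXI}{\textsc{AIXI}}
\newcommand{\UCAI}{\textsc{UCAI}}
\newcommand{\UAI}{\textsc{UAI}}
\newcommand{\AIXItl}{\textsc{AIXI}$tl$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exactly Optimal Variants of \AIXI{} \\ which are Deterministic and Have Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katayama's \UCAI{} is an exactly Bayes-optimal agent over all programs of a terminating language.
It is computable with probability 1, given ideal random bits that perturb the prior by a relative amount $\delta$.
We strengthen this result in two ways, both valid for stochastic programs and for infinite horizons:
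1) the perturbation can be deterministic and computable;
2) under explicit conditions on the language, it can be chosen so that, against a deterministic environment with a program of unknown length $l$, the exactly optimal $k$th action costs $(k2^{l}/\delta)^{O(1)}$ operations and interpreter calls, for geometric discounting or a logarithmic horizon.
We also show that the unperturbed agent can be incomputable, and we prove a polynomially matching lower bound on interpreter calls in terms of the probability of the history.
\end{abstract}

\section{Introduction}

\AIXI{} \citep{Hutter07} is the reinforcement learning agent that maximizes expected reward under a mixture of all programs, with shorter programs weighted more heavily.
It is incomputable \citep[Theorem~14]{LH15a}.
Its variant \AIXItl{} fixes in advance a bound $\tilde l$ on program length and a bound $\tilde t$ on running time, and spends time of order $\tilde t\,2^{\tilde l}$ on each step.

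\citet{Katayama18} dispensed with both bounds by mixing over all programs of a terminating language.
The action values of the resulting agent, \UAI{}, can be approximated as closely as desired.
This does not identify the best action, since two values may be equal.
The main theorem of that paper (its Theorem~2) states that ties almost surely disappear when each prior weight is multiplied by an independent random real from $[1-\delta,1]$.
The perturbed agent is called \UCAI{}.
It needs an endless supply of ideal random bits, its prior is almost surely incomputable, and no bound on its running time is given.

We prove two theorems that improve on this result while keeping both exact optimality and the size of the perturbation.
The first removes the randomness, and extends the result to stochastic programs and arbitrary computable discounting.

The second is our main theorem.
It replaces computability by a polynomial bound.
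At any history $h$ produced by its own actions, the agent finds the optimal action at a cost polynomial in the step number, the size of the planning tree, $1/\delta$, and $1/\xi(h)$, where $\xi(h)$ is the probability of $h$ under the mixture.
A deterministic environment with a program of length $l$ always has $\xi(h)\ge2^{-l}$.
The length of the true environment thus takes over the role of $\tilde l$, and the agent need not know it.

Such a bound faces three problems:
\begin{description}
\item[Problem 1] ties must be prevented at infinitely many histories, by a finite algorithm;
\item[Problem 2] a program that spells out a history of length $k$ typically has weight exponentially small in $k$, so reweighting it opens only an exponentially small gap between values;
\item[Problem 3] a change made for a later decision disturbs the earlier ones, and shrinking the changes at every step again gives exponentially small gaps.
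\end{description}
Our construction answers them as follows:
\begin{enumerate}
\item it proceeds in rounds, each of which settles finitely many decisions by changes far too small to upset earlier rounds;
\item it uses short programs that test only a residue of the history modulo a small prime;
\item it lets the size of the changes alternate between just two values along the time axis, so that every later change is either already known or negligible when a decision is settled.
\end{enumerate}

Apart from \citet{Katayama18}, the closest work we know is \citet[Corollary~13]{LH15a}: in a computable stochastic environment, $\varepsilon$-optimal policies are computable and optimal policies are computable in the limit.
For sequence prediction, \citet{Filan16} approximate Schmidhuber's speed prior in polynomial time along polynomial-time sequences, and \citet{Leshem26} gives a computable predictor with sublinear regret against primitive recursive forecasters.
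Neither concerns exactly optimal control.

Several of our ingredients have precedents.
Random perturbations give inverse-polynomial gaps in the isolation lemma \citep{MVV87} and in finite Markov decision processes \citep[Lemma~6]{Li20}.
The latter gap shrinks with the number of states, which here would be exponential in $k$.
\citet[Lemma~43]{KJ26} shift rewards to widen the gaps of a given optimal policy in a finite process.
Steering an agent through environments that imitate others and then change the reward is the idea of the dogmatic prior of \citet{LH15b}, who also use symmetry to create ties.
Separating a finite set of integers by a small prime is a standard hashing device \citep{FKS84}.

Section~\ref{sec:prep} fixes the setting.
Section~\ref{sec:contrib} states the two theorems, describes the main construction, and gives two limitations.
Section~\ref{sec:concl} discusses the scope of the results.
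The proofs are in Appendix~\ref{sec:proofs}.

\section{Preparation}\label{sec:prep}

Logarithms are to base 2.
A real-valued function is \emph{computable} if an algorithm approximates it to any requested accuracy.

\subsection{Histories}

Let $\A$ be a finite set of at least two actions and $\E$ a finite set of perceptions, and put $B=|\A||\E|$.
The reward function $r$ maps $\E$ to rationals in $[0,1]$, and there are perceptions $e^-,e^+$ with $r(e^-)=0$ and $r(e^+)=1$.
Any nonconstant rational reward function takes this form after a positive affine change, which does not affect decisions.

A \emph{history} is a list $h\in(\A\times\E)^*$, and its \emph{step} is $|h|+1$.
We write $[]$ for the empty history and $hae$ for $h$ followed by $(a,e)$.
Every history counts as an extension of itself.
A \emph{policy} maps histories to actions.

A \emph{choice} is a pair $(h,a)$, and its step is that of $h$.
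Number the elements of $\A\times\E$ from $0$ to $B-1$, and let $\#(h,a)$ be $hae^-$ read as a numeral in base $B$.
Different choices at step $t$ have different numbers, all below $B^t$.

\subsection{Terminating Models}

\begin{definition}[Model]
A \emph{model} is a nonempty decidable prefix-free set $\M$ of binary programs, together with numbers $\nu_q(h)\ge0$ for $q\in\M$ such that
\[
\nu_q([])=1,\qquad \sum_{e\in\E}\nu_q(hae)=\nu_q(h).
\]
An algorithm, the \emph{interpreter}, takes $q,h,j$ and returns $\nu_q(h)$ within $2^{-j}$, as a binary fraction of $O(j)$ digits.
The \emph{length prior} is $w(q)=2^{-l(q)}$, where $l(q)$ is the length of $q$.
We require $\sum_qw(q)$ to be computable.
\end{definition}

The number $\nu_q(h)$ is the probability that $q$ produces the perceptions of $h$ when given its actions.
Katayama's programs are \emph{deterministic}, meaning that $\nu_q(h)\in\{0,1\}$.
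The last requirement allows sums over programs to be truncated effectively.
It corresponds to the assumption, in Katayama's lemma on such sums, that the prior is a computable probability distribution.
We put
\[
\xi(h)=\sum_{q\in\M}w(q)\nu_q(h)\le1 .
\]
A prior $\rho$ is \emph{$\delta$-close} if $|\rho(q)-w(q)|\le\delta w(q)$ for all $q$.
Priors need not be normalized.
Throughout, $\delta\in\{1/2,1/4,1/8,\dots\}$.

\subsection{\UAI{} with Discounting}

As in \citet{LH14}, the discount may depend on the age of the agent.
A \emph{discount} consists of numbers $d_k(t)\in[0,1]$ for $t\ge k\ge1$, with $d_k(k)=1$ and $D_k=\sum_{t\ge k}d_k(t)<\infty$.
We require $d_k(t)$ and $D_k$ to be computable.
Geometric discounting is $d_k(t)=\gamma^{t-k}$.
A horizon function $m$ gives $d_k(t)=1$ for $t\le m(k)$ and $d_k(t)=0$ afterwards.

For a policy $\sigma$, let $R_t(\sigma,h)$ be the set of extensions of $h$ at step $t$ whose actions after $h$ follow $\sigma$.
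Induction on $t$ gives
\begin{equation}
\sum_{g\in R_t(\sigma,h)}\nu_q(g)=\nu_q(h),\qquad
\sum_{g\in R_t(\sigma,h)}\xi(g)=\xi(h). \label{eq:mass}
\end{equation}
For a function $F$ on choices and a history $h$ at step $k$, define
\begin{equation}
Q[F](h,a)=\sup_{\sigma:\,\sigma(h)=a}\ \sum_{t\ge k}d_k(t)\sum_{g\in R_t(\sigma,h)}F(g,\sigma(g)). \label{eq:Q}
\end{equation}
The \emph{action value function} of a prior $\rho$ is $Q_\rho=Q[F_\rho]$, where
\[
F_\rho=\sum_q\rho(q)f_q,\qquad f_q(g,a)=\sum_e\nu_q(gae)r(e).
\]
Note that $0\le f_q(g,a)\le\nu_q(g)$.
For deterministic programs and a horizon function, backward induction turns $Q_\rho$ into the alternating sums and maxima that define \UAI{}.

An action is \emph{optimal} at $h$ if it maximizes $Q_\rho(h,\cdot)$, and a policy is optimal if all its actions are.
A history is \emph{on-policy} if each of its actions is optimal at the preceding prefix.

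\section{Contributions}\label{sec:contrib}

We first remove the random bits, then bound the cost, and finally show what cannot be improved.

\subsection{Making \UCAI{} Deterministic}

Katayama assumes that the language has a conditional construct.
The assumption serves only to provide the following programs.

\begin{definition}[Judgment program]
A \emph{judgment program} for perceptions $e_1,\dots,e_{k-1}$ and an action $b$ first outputs these perceptions, whatever the actions are.
From step $k$ on, it always outputs $e^+$ if the $k$th action is $b$, and always outputs $e^-$ otherwise.
\end{definition}

\begin{theorem}[Deterministic \UCAI{}]\label{th:det}
Suppose that $\M$ has a judgment program for every list of perceptions and every action.
Let $d^{(0)},d^{(1)},\dots$ be discounts that, along with their sums, are computable uniformly in the index.
Then there is a computable prior $\rho$ with $(1-\delta)w\le\rho\le w$ such that, for every $d^{(i)}$ and every history $h$, the optimal action is unique and can be computed from $i$ and $h$.
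\end{theorem}

Taking $d^{(i)}$ to be the discount of the horizon $m(k)=k+i$ gives one prior that serves all computable horizon functions.
Theorem~\ref{th:det} therefore gives the conclusion of Katayama's main theorem with certainty and without a random source.
Its proof, in Appendix~\ref{sec:mainproofs}, is an effective Baire category argument \citep[cf.][]{Brattka01} and yields no time bound.

\subsection{Making \UCAI{} Efficient}

\subsubsection{Conditions on the Model and the Discount}

\begin{definition}[Patch]
Let $q\in\M$, $t,p\ge1$ and $0\le u\le p$.
A \emph{patch} $q[t,p,u]$ is a program that behaves as $q$ before step $t$.
At step $t$, on the choice $(g,a)$, it outputs $e^+$ if $\#(g,a)\bmod p=u$ and $e^-$ otherwise.
After step $t$ it always outputs $e^-$.
\end{definition}

The test never succeeds when $u=p$.
We assume the following for some integer $C\ge1$.
\begin{description}
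\item[(P1) Short patches.] There is a computable injection $(q,t,p,u)\mapsto q[t,p,u]$ into $\M$, with decidable range, such that
\[
l(q[t,p,u])\le l(q)+C\log(2tp).
\]
\item[(P2) Light tail.] $\sum_{l(q)>Cj}w(q)\le2^{-j}$ for all $j\ge1$.
\item[(P3) Planning depth.] There is a computable nondecreasing integer function $H(k)\ge\log(k+1)$ such that
\[
\sum_{t\ge k+C(H(k)+j)}d_k(t)\le2^{-j}\qquad\text{for all }k\ge1,\ j\ge0 .
\]
\end{description}

Condition (P1) says that a program can be placed in a fixed wrapper containing three numerals.
Condition (P2) holds for any language written in plain text with an end marker: with $z$ bits per character, the programs of more than $i$ characters have total weight at most $(1-2^{-z})^i$.
Every model satisfying (P2) can be extended to one satisfying both conditions, lengthening each original program by one bit (Lemma~\ref{lem:closure}).

Condition (P3) holds for geometric discounting with $H(k)=\lceil\log(k+1)\rceil$.
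It holds for every computable horizon function with
\[
H(k)=\lceil\log(k+1)\rceil+\max_{i\le k}(m(i)-i).
\]

The \emph{cost} of a computation is its running time on a Turing machine that has the interpreter, the membership test of $\M$, and the routines for $d$ and $H$ as oracles.
This separates the work of the agent from the speed of the language.
If these routines run in polynomial time, with steps and precisions given in unary, then polynomial cost means polynomial time.

\subsubsection{The Main Theorem}

\begin{theorem}[\UCAI{} at polynomial cost]\label{th:main}
Assume (P1)--(P3).
For every $\delta$ there is a $\delta$-close prior $\rho$ with the following properties.
\begin{enumerate}
\item Each $\rho(q)$ is a dyadic rational that can be computed exactly, and $\sum_q\rho(q)=\sum_qw(q)$.
\item Every history $h$ with $\xi(h)>0$ has a unique optimal action.
\item For such a history at step $k$, put
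\[
N=\frac{2^{H(k)}}{\delta\,\xi(h)}\ \text{ if $h$ is on-policy},\qquad
N=\frac{2^{k+H(k)}}{\delta\,\xi(h)}\ \text{ otherwise}.
\]
The value of the optimal action exceeds that of every other action by at least $N^{-\kappa}$, and a deterministic algorithm finds this action from $h$ and $\delta$ at cost at most $N^{\kappa}$.
\end{enumerate}
The algorithm and the constant $\kappa$ depend only on $\A$, $\E$, $r$ and $C$.
\end{theorem}

The proof is in Appendix~\ref{sec:mainproofs}.
An agent that runs the algorithm from the first step meets only on-policy histories.

\begin{corollary}\label{cor:poly}
Assume (P1) and (P2), and either geometric discounting or a horizon function with $m(k)-k=O(\log(k+1))$.
Against any deterministic program $\mu\in\M$, the agent of Theorem~\ref{th:main} finds its exactly optimal $k$th action at cost $(k2^{l(\mu)}/\delta)^{O(1)}$.
Neither the agent nor the exponent depends on $\mu$.
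\end{corollary}
\begin{proof}
We have $H(k)=O(\log(k+1))$, and $\xi(h)\ge w(\mu)$ for every history $h$ of the interaction.
\end{proof}

\subsubsection{Constructing the Prior}\label{sec:construction}

A \emph{bonus} is a function $\beta$ from choices to $[0,1]$.
We write
\[
Q^\beta=Q[F_w+\xi\beta],\qquad\text{where }(\xi\beta)(g,a)=\xi(g)\beta(g,a).
\]
This is the value under the length prior when each choice earns its bonus as extra reward.
We first design a bonus that separates the values, and then obtain the same effect by moving weight between patches.

Let $n_0=\max\{5,C,\log(1/\delta)\}$.
There is one \emph{round} for each $n\in\{n_0,2n_0,4n_0,\dots\}$, and round $n$ produces a bonus $\beta_n$.
Let $\beta_{<n}$ be the sum of the bonuses of the earlier rounds.
The parameters of round $n$ are
\[
K_n=|\{k\ge1:H(k)\le n\}|<2^n,\quad L=4Cn,\quad \Lambda_n=2^{-cn},\quad \lambda_n=2^{-2n}\Lambda_n,
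\]
where the integer $c\ge5$ is fixed in Eq.~\eqref{eq:c}.
\emph{Epoch} $j\ge0$ consists of the steps $2jL+1,\dots,2(j+1)L$.
Put $z_n(t)=\lambda_n$ if $t$ lies in the first half of its epoch, and $z_n(t)=\Lambda_n$ if it lies in the second half.

All estimates below come from the deterministic procedures of Lemma~\ref{lem:approx}.
Round $n$ starts with a working bonus $\alpha=0$ and the set of roots $Z_0=\{[]\}$.
For $j=0,1,\dots$, as long as $2jL<K_n$, it does the following.
\begin{enumerate}
\item List all extensions of members of $Z_j$ whose step lies in epoch $j$ and is at most $K_n$.
\item \emph{Visit} the listed histories, longest first.
To visit $h$ at step $k$, estimate $Q^{\beta_{<n}+\alpha}(h,a)$ within $2^{-(c+4)n}$ for every $a$.
Let $\pi_n(h)$ be the first action with the largest estimate, and set $\alpha(h,\pi_n(h))=z_n(k)$.
\item If $2(j+1)L<K_n$, consider each history $y$ of length $2(j+1)L$ that extends a member of $Z_j$ by actions following $\pi_n$.
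Estimate $\xi(y)$ within $2^{-n-2}$, and put $y$ into $Z_{j+1}$ if the estimate is at least $3\cdot2^{-n-2}$.
\end{enumerate}

Let $X_n$ be the set of visited histories and $\alpha_n$ the final working bonus.
Let $Y_n$ be the set of choices $(g,a)$ such that $g$ extends a member of $X_n$ by fewer than $L$ steps.
Let $p_n$ be the least prime above $2^n$ modulo which any two different members of $Y_n$ at a common step $t\le K_n$ have different numbers.
Define
\[
U_{n,t}=\{\#(h,\pi_n(h))\bmod p_n : h\in X_n\text{ is at step }t\},
\]
and, for a choice $(g,a)$ at step $t$,
\[
\beta_n(g,a)=z_n(t)\,\ind[\#(g,a)\bmod p_n\in U_{n,t}].
\]
Both $\alpha_n$ and $\beta_n$ vanish after step $K_n$, and every $(h,\pi_n(h))$ belongs to $Y_n$.
The choice of $p_n$ therefore gives
\begin{equation}
\beta_n=\alpha_n\quad\text{on }Y_n. \label{eq:agree}
\end{equation}

Finally, let $\beta=\sum_n\beta_n$, which is at most $\sum_n\Lambda_n\le1$.
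For $0\le u<p$ put
\[
\theta(t,p,u)=\sum_{n:\ p_n=p,\ u\in U_{n,t}}z_n(t).
\]
The prior $\rho$ equals $w$ outside the range of the injection in (P1).
On that range it is
\begin{equation}
\rho(q[t,p,u])=w(q[t,p,u])+w(q)\cdot
\begin{cases}
\theta(t,p,u), & u<p,\\
-\sum_{u'<p}\theta(t,p,u'), & u=p.
\end{cases} \label{eq:rho}
\end{equation}

\subsection{Limits of Improvement}

Katayama left open whether the optimal action is computable under the unperturbed prior.
In general it is not, even in a single interaction with a constant environment.
In this subsection $\A=\{0,1\}$, $\E=\{e^-,e^+\}$ and $m(k)=k$.

\begin{theorem}[The perturbation is necessary]\label{th:necessary}
There is a deterministic model with a polynomial-time interpreter that satisfies the hypotheses of Theorems~\ref{th:det} and~\ref{th:main} and has the following property.
Against the program that always outputs $e^-$, every policy that is optimal for $w$ produces an incomputable sequence of actions.
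\end{theorem}

The polynomial dependence on $1/\xi(h)$ is also unavoidable for algorithms that, like ours, treat the interpreter as a black box.

\begin{theorem}[Lower bound]\label{th:lower}
There is a family of deterministic models that share one set of programs and satisfy (P1)--(P3) with the same $C$ and $H$, for which the following holds.
Suppose that a deterministic oracle algorithm, in every model of the family and at every $h$ with $\xi(h)>0$, returns an action that is optimal for some $\frac12$-close prior.
Then, in every model of the family and at every such $h$ with $|h|\ge3$, it calls the interpreter at least $\lfloor\xi(h)^{-1/2}/8\rfloor$ times.
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:mainproofs}.

\section{Conclusions}\label{sec:concl}

An arbitrarily small deterministic change of the prior makes \UAI{} exactly computable.
Under (P1)--(P3) it also makes exact decisions available at polynomial cost.
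In the model of Theorem~\ref{th:necessary}, such a change turns an incomputable sequence of actions into one computable in polynomial time.

The result is theoretical, and the exponent $\kappa$ is large.
A slow interpreter, such as that of a rich typed $\lambda$ calculus, still makes the agent slow.
In noisy environments $\xi(h)$ usually decays exponentially, so the bound becomes exponential in $k$.
Theorem~\ref{th:lower} shows that no black-box method avoids this in general.
The prior of Theorem~\ref{th:main}, unlike that of Theorem~\ref{th:det}, is built for a single discount.
Theorem~\ref{th:necessary} uses a language designed for the purpose, and does not decide whether the unperturbed agent is computable for any particular standard language.

\appendix

\section{The Detailed Proofs}\label{sec:proofs}

Appendix~\ref{sec:small} collects basic facts about values and patches.
Appendix~\ref{sec:rounds} analyzes the rounds, and Appendix~\ref{sec:mainproofs} derives the theorems.
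Constants hidden in $O(\cdot)$ depend only on $\A,\E,r,C$ and on constants named in the statement.

\subsection{Basic Properties of Values and Patches}\label{sec:small}

\begin{lemma}[Stability]\label{lem:stable}
Let $h$ be at step $k$.
\begin{enumerate}
\item For priors $\rho,\rho'$, we have $|Q_\rho(h,a)-Q_{\rho'}(h,a)|\le D_k\|\rho-\rho'\|_1$.
\item If bonuses $\beta,\beta'$ differ by at most $\varepsilon_t$ on all choices $(g,a')$ at step $t$ with $g$ extending $h$, then
\[
|Q^\beta(h,a)-Q^{\beta'}(h,a)|\le\xi(h)\sum_{t\ge k}d_k(t)\varepsilon_t .
\]
\item Raising $\beta(h,b)$ by $z$ raises $Q^\beta(h,b)$ by $z\xi(h)$, and leaves $Q^\beta(h,a)$ unchanged for $a\ne b$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:mass}, the first two bounds hold for each fixed $\sigma$ in Eq.~\eqref{eq:Q}, and so they hold for the suprema.
For the third claim, $\beta(h,b)$ enters only the term $t=k$, with coefficient $d_k(k)\xi(h)=\xi(h)$, and does so exactly when $\sigma(h)=b$.
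\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
\leavevmode
\begin{enumerate}
\item If $\rho$ is computable and $0\le\rho\le w$, then $Q_\rho$ is computable, uniformly in $\rho$ and the discount.
\item Assume (P2) and fix an integer $s\ge1$. If $|g|\le2^{sn}$, then $\xi(g)$ and $F_w(g,a)$ can be estimated within $2^{-sn}$ at cost $2^{O(n)}$.
\item Assume also (P3). Let $\beta$ be a bonus that can be evaluated exactly at cost $2^{O(n)}$ on histories of length $2^{O(n)}$. If the step $k$ of $h$ satisfies $H(k)\le n$, then $Q^\beta(h,a)$ can be estimated within $2^{-sn}$ at cost $2^{O(n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Since $\sum_qw(q)$ and $D_k$ are computable, we can find finite sets of programs and of steps outside which the total weight and the total discount are as small as desired.
By Lemma~\ref{lem:stable}(1) and Eq.~\eqref{eq:mass}, dropping the rest causes a correspondingly small error.
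What remains is a maximum of finitely many finite sums of computable reals.

(2) Dropping the programs longer than $C(sn+1)$ causes error at most $2^{-sn-1}$.
Test the $2^{O(n)}$ remaining strings for membership, and call the interpreter on the programs among them with accuracy $2^{-sn-1}/|\E|$.
This suffices because the weights sum to at most 1.

(3) We have $0\le F_w+\xi\beta\le2\xi$.
Put $J=C(n+sn+2)$.
By (P3) and Eq.~\eqref{eq:mass}, dropping the steps $t\ge k+J$ causes error at most $2^{-sn-1}$.
The rest is evaluated by backward induction on a tree of at most $B^{J+1}=2^{O(n)}$ choices, whose histories have length below $2^n+J$.
It suffices to know each term $d_k(t)(F_w+\xi\beta)(g,a')$ within $2^{-sn-1}B^{-J-1}$.
Part (2), with a larger constant, provides this.
\end{proof}

The definition of a patch gives, for a choice $(g,a)$ at step $k$,
\begin{equation}
f_{q[t,p,u]}(g,a)=
\begin{cases}
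f_q(g,a), & k<t,\\
\nu_q(g)\,\ind[\#(g,a)\bmod p=u], & k=t,\\
0, & k>t.
\end{cases} \label{eq:patch}
\end{equation}

Patches can be added to any model $\M_0$.
Let $\langle i\rangle$ be the prefix code of \citet{Elias75} for $i\ge1$ that has length $2\lfloor\log i\rfloor+1$, so that $\sum_i2^{-l(\langle i\rangle)}=1$.
A \emph{wrapper} with time $t$ is a word $1\langle t\rangle\langle p\rangle u$, where $0\le u\le p$ is written with exactly $\lfloor\log p\rfloor+1$ bits.
The \emph{closure} $\overline{\M}_0$ consists of all words made of finitely many wrappers followed by a \emph{core} $0q_0$ with $q_0\in\M_0$.
The program $0q_0$ behaves as $q_0$, and $1\langle t\rangle\langle p\rangle u\,q$ is the patch $q[t,p,u]$.
The \emph{weight} of any word $x$ is $2^{-l(x)}$.

\begin{lemma}[Closure]\label{lem:closure}
The wrappers with time $t$ have total weight at most $2^{-2\lfloor\log t\rfloor-2}$, and all wrappers together have weight at most $1/2$.
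If $\M_0$ satisfies (P2), then $\overline{\M}_0$ is a model satisfying (P1) and (P2), with a constant that depends only on the set of words $\M_0$.
\end{lemma}
\begin{proof}
The weight bounds follow from $p+1\le2^{\lfloor\log p\rfloor+1}$ and $\sum_i2^{-l(\langle i\rangle)}=1$.
Words of the closure parse uniquely from left to right, so the closure is prefix-free and decidable.
The interpreter extends by recursion on the wrappers.
A wrapper has length at most $4\log(2tp)$, which gives (P1).

Condition (P2) holds for some $C$ if and only if $\sum_qw(q)^s<\infty$ for some $s<1$.
Indeed, grouping lengths into intervals of size $C$ shows that (P2) implies convergence when $(1-s)C<1$.
Conversely, $\sum_{l(q)>i}w(q)\le2^{-(1-s)i}\sum_qw(q)^s$.

Let $W(s)$ be the sum of the $s$th powers of the weights of all wrappers.
Then
\[
W(s)\le2^{-s}\sum_{i\ge0}2^{i-s(2i+1)}\sum_{j\ge0}2^{2j+1-s(3j+2)}.
\]
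The right side is continuous for $s>2/3$ and equals $1/2$ at $s=1$.
So $W(s)<1$ for $s<1$ close to 1, and the sum of $w(q)^s$ over the closure is
\[
\frac{2^{-s}}{1-W(s)}\sum_{q_0\in\M_0}2^{-sl(q_0)}<\infty .
\]
This gives (P2), which in turn makes the total weight computable.
\end{proof}

\subsection{Analysis of the Rounds}\label{sec:rounds}

We assume (P1)--(P3) and use the notation of Section~\ref{sec:construction}.
Every round has $n\ge\max\{5,C\}$.
Applying (P3) with $j=0$ and with $j=3n$ gives, for $k\le K_n$,
\begin{equation}
D_k\le Cn+1\le2^n,\qquad \sum_{t\ge k+L}d_k(t)\le2^{-3n}. \label{eq:tails}
\end{equation}

\begin{lemma}[Rounds are small]\label{lem:size}
There is an integer $c_0\ge1$, depending on $B$ and $C$ but not on $c$, such that $p_n\le2^{c_0n}$ in every round.
For fixed $c$, the rounds up to $n$ can be carried out at cost $2^{O(n)}$.
\end{lemma}
\begin{proof}
No history is visited twice in a round, so $\pi_n$ extends to a policy.
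For $j\ge1$, all members of $Z_j$ follow this policy from the empty history and have $\xi\ge2^{-n-1}$.
Hence $|Z_j|\le2^{n+1}$ by Eq.~\eqref{eq:mass}.
At most $2^n$ epochs are processed, so
\[
|X_n|\le2^{2n+1}B^{2L},\qquad |Y_n|\le2^{2n+1}B^{3L+1}.
\]
The numbers of two different choices at a step $t\le K_n$ have a nonzero difference of absolute value below $B^{2^n}$.
Such a difference has at most $2^n\log B$ prime divisors.
The definition of $p_n$ thus excludes at most $2^n+|Y_n|^22^n\log B$ primes.
This count is $2^{O(n)}$, with a constant depending only on $B$ and $C$.
Chebyshev's bound, that the $i$th prime is $O(i\log(i+1))$, now gives $c_0$.

The bonuses $\alpha$ and $\beta_{<n}$ are given by tables of size $2^{O(n)}$ with dyadic entries of $O(n)$ bits.
By Lemma~\ref{lem:approx}, each of the $2^{O(n)}$ estimates in round $n$ costs $2^{O(n)}$.
So does an exhaustive search for $p_n$.
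The sum over the earlier rounds has the same form.
\end{proof}

Since $c_0$ does not depend on $c$, we may now fix
\begin{equation}
c=c_0+C(c_0+2)+5. \label{eq:c}
\end{equation}

\begin{lemma}[The prior realizes the bonus]\label{lem:realize}
The prior $\rho$ of Eq.~\eqref{eq:rho} is $\delta$-close, satisfies part 1 of Theorem~\ref{th:main}, and has $Q_\rho=Q^\beta$.
\end{lemma}
\begin{proof}
Round $n$ contributes to $\theta(t,p,\cdot)$ only if $t<2^n$ and $p=p_n$.
In that case $2tp\le2^{(c_0+2)n}$, and its contribution to $\sum_u\theta(t,p,u)$ is at most
\[
p_n\Lambda_n\le2^{(c_0-c)n}\le2^{-5n}(2tp)^{-C}.
\]
Summing over rounds gives $\sum_u\theta(t,p,u)\le2^{-n_0}(2tp)^{-C}\le\delta(2tp)^{-C}$.
By (P1), $w(q[t,p,u])\ge w(q)(2tp)^{-C}$ for all $0\le u\le p$.
Hence $\rho$ is $\delta$-close.
In particular, the sums below converge absolutely.

For each $(q,t,p)$ the changes in Eq.~\eqref{eq:rho} sum to zero, so the total weight is preserved.
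Given a program, (P1) lets us decide whether it has the form $q[t,p,u]$ and, if so, find these parameters.
Only the finitely many rounds with $2^n<p$ can then affect its weight.
The weight is therefore an exactly computable dyadic rational.

Let $(g,a)$ be a choice at step $k$.
By Eqs.~\eqref{eq:rho} and~\eqref{eq:patch},
\begin{align*}
(F_\rho-F_w)(g,a)
&=\sum_qw(q)\sum_{t,p}\sum_{u<p}\theta(t,p,u)\bigl(f_{q[t,p,u]}-f_{q[t,p,p]}\bigr)(g,a)\\
&=\xi(g)\sum_p\theta\bigl(k,p,\#(g,a)\bmod p\bigr)\\
&=\xi(g)\beta(g,a).
\end{align*}
Thus $Q_\rho=Q^\beta$.
\end{proof}

\begin{lemma}[Visited decisions are final]\label{lem:gap}
If $h\in X_n$ and $\xi(h)\ge2^{-n}$, then for every $a\ne\pi_n(h)$,
\[
Q_\rho(h,\pi_n(h))-Q_\rho(h,a)\ge2^{-(c+4)n}.
\]
\end{lemma}
\begin{proof}
Let $k$ be the step of $h$ and put $z=z_n(k)\ge\lambda_n$.
Note that $z\xi(h)\ge2^{-(c+3)n}$.
Let $\alpha'$ be the working bonus just after the visit to $h$, and put $\beta'=\beta_{<n}+\alpha'$.
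Each estimate made during that visit has error at most $2^{-(c+4)n}\le2^{-n}z\xi(h)$.
By Lemma~\ref{lem:stable}(3),
\begin{equation}
Q^{\beta'}(h,\pi_n(h))-Q^{\beta'}(h,a)\ge(1-2\cdot2^{-n})\,z\xi(h). \label{eq:initialgap}
\end{equation}

We now bound the effect of
\[
\beta-\beta'=(\beta_n-\alpha')+\sum_{n'>n}\beta_{n'}
\]
by Lemma~\ref{lem:stable}(2).
Consider a choice at step $t$ whose history extends $h$.
There are three cases for $\beta_n-\alpha'$.
\begin{itemize}
\item Suppose that $t<k+L$ and that $t$ lies in the epoch of $k$.
The choice is in $Y_n$, so $\beta_n=\alpha_n$ there by Eq.~\eqref{eq:agree}.
If $t\le K_n$, its history is $h$ or was visited before $h$, so $\alpha_n=\alpha'$ there.
If $t>K_n$, both vanish.
These steps contribute nothing.
\item Suppose that $t<k+L$ and that $t$ lies in a later epoch.
Then $k$ is in the second half of its epoch and $t$ is in the first half of the next.
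So $z=\Lambda_n$, while $\alpha'=0$ and $\beta_n\le\lambda_n$ at step $t$.
By Eq.~\eqref{eq:tails}, these steps contribute at most $2^n\lambda_n=2^{-n}z$ to $\sum_td_k(t)\varepsilon_t$.
\item Suppose that $t\ge k+L$.
Both $\beta_n$ and $\alpha'$ lie in $[0,\Lambda_n]$.
By Eq.~\eqref{eq:tails}, these steps contribute at most $2^{-3n}\Lambda_n=2^{-n}\lambda_n\le2^{-n}z$.
\end{itemize}
The later rounds add at most $\sum_{i\ge1}2^{-c2^in}\le2^{1-2cn}$ to any choice.
Since $c\ge5$, they contribute at most $2^{n+1-2cn}\le2^{-(c+3)n}\le2^{-n}z$.

Passing from $\beta'$ to $\beta$ therefore moves each action value at $h$ by at most $3\cdot2^{-n}z\xi(h)$.
By Eq.~\eqref{eq:initialgap} and Lemma~\ref{lem:realize}, the gap under $\rho$ is at least
\[
(1-8\cdot2^{-n})\,z\xi(h)\ge\tfrac34\,2^{-(c+3)n}\ge2^{-(c+4)n}. \qedhere
\]
\end{proof}

\begin{lemma}[Relevant histories are visited]\label{lem:cover}
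Let $h$ be at step $k$, with $H(k)\le n$ and $\xi(h)\ge2^{-n}$.
If $k\le n$, or if $h$ is on-policy for $\rho$, then $h\in X_n$.
\end{lemma}
\begin{proof}
We have $k\le K_n$.
If $k\le n$, then $h$ is listed in epoch 0.

Suppose that $h$ is on-policy.
Every prefix of $h$ has $\xi\ge2^{-n}$.
We show by induction that, whenever $2jL\le|h|$, the prefix $x_j$ of length $2jL$ belongs to $Z_j$.
This is clear for $j=0$.
Suppose that $x_j\in Z_j$ and $2(j+1)L\le|h|<K_n$.
All prefixes of $h$ whose step lies in epoch $j$ are then visited.
By Lemma~\ref{lem:gap}, $\pi_n$ selects the unique optimal action at each of them, which is the action taken in $h$.
So $x_{j+1}$ is considered for $Z_{j+1}$, and it is accepted because $\xi(x_{j+1})\ge2^{-n}$.

For the largest $j$ with $2jL\le|h|$, the history $h$ is listed in epoch $j$.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:mainproofs}

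\begin{proof}[Proof of Theorem~\ref{th:det}]
Enumerate all tuples $(i,h,a,b)$ with $a\ne b$.
For the $s$th tuple, let $G_s(\rho)=Q_\rho(h,b)-Q_\rho(h,a)$ under the discount $d^{(i)}$, and let $D(s)\ge1$ be the total discount at the step of $h$.

Start with $\rho_0=w$ and $\varepsilon_0=1$.
At stage $s\ge1$, search for a program $q$ and a rational $x$ such that
\[
0\le x\le\min\{\varepsilon_{s-1}/2,\ 2^{-s}\delta w(q)\},\qquad G_s(\rho_{s-1}-x\ind_q)\ne0,
\]
where $\ind_q$ is the unit weight on $q$.
By Lemma~\ref{lem:approx}(1), the second condition can be confirmed in finite time whenever it holds, so we run all the tests in an interleaved way.

A suitable pair exists.
Let $q$ be a judgment program for the perceptions of $h$ and the action $b$.
Per unit of weight, it contributes $D(s)$ to the sum in Eq.~\eqref{eq:Q} if $\sigma(h)=b$, and 0 if $\sigma(h)=a$.
Hence
\[
G_s(\rho_{s-1}-x\ind_q)=G_s(\rho_{s-1})-xD(s),
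\]
which vanishes for at most one $x$.

For the first pair found, put $\rho_s=\rho_{s-1}-x\ind_q$.
Then compute a rational $\varepsilon_s$ with $0<\varepsilon_s\le\varepsilon_{s-1}/2$ and $2D(s)\varepsilon_s<|G_s(\rho_s)|$.

The limit $\rho$ satisfies $(1-\delta)w\le\rho\le w$ and
\[
\|\rho-\rho_s\|_1\le\sum_{j\ge s}\varepsilon_j/2\le\varepsilon_s\le2^{-s},
\]
so it is computable.
Lemma~\ref{lem:stable}(1) gives $|G_s(\rho)-G_s(\rho_s)|\le2D(s)\varepsilon_s$, and hence $G_s(\rho)\ne0$ for all $s$.
At every history the action values are thus distinct computable reals.
Refining their approximations eventually reveals the largest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Closeness and part 1 are in Lemma~\ref{lem:realize}.
If $\xi(h)>0$, then Lemmas~\ref{lem:cover} and~\ref{lem:gap} apply to $h$ in every sufficiently late round.
This proves part 2.

On input $h$, the algorithm carries out the rounds in order.
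After round $n$, if $h\in X_n$, it estimates $\xi(h)$ within $2^{-n}$.
If the estimate is at least $2^{1-n}$, it outputs $\pi_n(h)$ and stops.
In that case $\xi(h)\ge2^{-n}$, so the output is correct by Lemma~\ref{lem:gap}.

Put $n^*=\max\{H(k),\log(3/\xi(h))\}$ if $h$ is on-policy, and include $k$ in this maximum otherwise.
By Lemma~\ref{lem:cover}, the algorithm stops no later than the first round with $n\ge n^*$.
Its last round therefore has $n\le\max\{n_0,2n^*\}=O(\log N)$, where we use $N\ge k+1\ge2$.
The cost is $N^{O(1)}$ by Lemmas~\ref{lem:size} and~\ref{lem:approx}.
The gap is at least $2^{-(c+4)n}\ge N^{-O(1)}$ by Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:necessary}]
Let $\M_0$ consist of the idle program, which always outputs $e^-$, all judgment programs, and programs $T(i,s)$ for $i,s\ge1$.
The program $T(i,s)$ outputs $e^+$ at step $i$ if Turing machine $i$, on input $i$, halts within $s$ steps with output equal to the $i$th action.
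In all other cases, and at all other steps, it outputs $e^-$.
Write these programs in plain text with an end marker, with $i$ and $s$ in unary, so that the two judgment programs for any one list of perceptions have equal length.
Let $\M=\overline{\M}_0$.
Its interpreter runs in polynomial time, and it satisfies the hypotheses of both theorems by Lemma~\ref{lem:closure}.

Fix a history $h$ at step $k$ whose perceptions are all $e^-$.
Put $\Delta_q=f_q(h,1)-f_q(h,0)$ and
\[
S_0=\sum_{q\in\M_0}2^{-l(q)}\Delta_q,\qquad
S=\sum_{q\in\M}w(q)\Delta_q=Q_w(h,1)-Q_w(h,0).
\]
In $S_0$, the judgment programs that judge at step $k$ cancel in pairs.
All other programs have $\Delta_q=0$, except possibly the $T(k,s)$.
So $S_0>0$ if machine $k$ outputs 1 on input $k$, and $S_0<0$ if it outputs 0.

Now split $S$ by the outermost wrapper and apply Eq.~\eqref{eq:patch}.
Programs without wrappers contribute $S_0/2$.
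Wrappers with time $t<k$ contribute 0.
Wrappers with $t=k$ also contribute 0: for fixed $q$ and $p$, all values of $u$ have equal weight, and each action passes the test for exactly one of them.
Wrappers with $t>k$ contribute $vS$, where $v\le1/2$ is their total weight.
Thus $S=S_0/2+vS$, and $S$ has the sign of $S_0$.

Let $a_1,a_2,\dots$ be the actions of an optimal policy against the idle program.
We have shown that $a_k$ equals the output of machine $k$ on input $k$ whenever that output is 0 or 1.
If the sequence were computable, some machine $k$ would compute $i\mapsto1-a_i$, giving $a_k=1-a_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\M_0=\{1^n0y:n\ge0,\ y\in\{0,1\}^n\}$, which satisfies (P2).
The family consists of the closures $\overline{\M}_0$ under all computable assignments of deterministic behaviors to these words, with interpreters that answer exactly.
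Lemma~\ref{lem:closure} gives a common constant $C$.

Fix a model of the family and a history $h$ at step $k\ge4$ with $\xi(h)>0$.
We may assume $\xi(h)\le1/64$, since otherwise the bound is 0.
Let $n$ be the largest integer with $\xi(h)\le2^{-2n-4}$, so that $2^n>\xi(h)^{-1/2}/8$.
Suppose that the algorithm returns $a$ after fewer than $2^n$ calls.
Then some $\mu=01^n0y$ with $|y|=n$ is not the core of any queried program.
Its weight is $w(\mu)=2^{-2n-2}\ge4\xi(h)$.

Form a second model by making $\mu$ the judgment program for the perceptions of $h$ and the action $b=1-a$.
There $h$ still has positive probability, and the algorithm receives the same answers and returns $a$.
Let $\rho$ be any $\frac12$-close prior.
In the second model, $Q_\rho(h,b)-Q_\rho(h,a)=\sum_q\rho(q)\Delta_q$ with $\Delta_q=f_q(h,b)-f_q(h,a)$.
We bound the terms in four groups.
\begin{itemize}
\item The program $\mu$ contributes at least $w(\mu)/2$.
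\item Programs with other cores are unchanged. They contribute at least $-\frac32\xi(h)\ge-\frac38w(\mu)$, with $\xi$ taken in the first model.
\item Other programs with core $\mu$ and no wrapper with time $k$ have $\Delta_q\in\{0,1\}$, by Eq.~\eqref{eq:patch} and induction on the wrappers.
\item By Lemma~\ref{lem:closure}, the wrappers with time $k\ge4$ have total weight at most $1/64$.
Counting by the number $i$ of wrappers, the programs with core $\mu$ that contain such a wrapper have total weight at most
\[
w(\mu)\sum_{i\ge1}i\cdot\frac1{64}\cdot2^{-(i-1)}=\frac{w(\mu)}{16}.
\]
They contribute at least $-\frac3{32}w(\mu)$.
\end{itemize}
The total is at least $(\frac12-\frac38-\frac3{32})w(\mu)=w(\mu)/32>0$.
So in the second model $a$ is optimal for no $\frac12$-close prior, which contradicts the assumption on the algorithm.
\end{proof}

\end{document}
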